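# Families of Adjustment Sets in Causal Graphs: Hidden Monotonicity, a Representation Theorem and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal diagram determines which covariate sets are valid for estimating an effect by adjustment. This paper studies the inverse question: which families of sets arise in this way from a directed acyclic graph (DAG) with latent variables? A covariate may be a single node or, more generally, a *coherent* block of nodes that share their ancestral relations. In both cases we show that validity, which is not monotone under inclusion, becomes monotone after a bijective recoding that depends only on ancestry. We also show that the valid sets are exactly the orthants met by a convex cone. For coherent blocks we prove a representation theorem: a family occurs if and only if it obeys one exchange rule relative to some order on the covariates. For single-node covariates we prove that no comparable description exists. The families that occur cannot be defined in monadic second-order logic, and recognizing their lists of minimal sets is NP-complete. Under the exponential time hypothesis, recognition takes superpolynomial time even when the validity of every set is given.

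## 1 Introduction

Covariate adjustment estimates the effect of exposures $X$ on outcomes $Y$ by controlling for a set $Z$ of covariates. When a causal diagram is given, the choice of $Z$ is well understood. Shpitser, VanderWeele and Robins [1] characterized the valid sets. Van der Zander, Liśkiewicz and Textor [2] reduced validity to separation in a subgraph and showed how to test, construct and list valid sets efficiently. Perković et al. [3] extended the criterion to Markov equivalence classes.

These results lead from a graph to a family of sets. Much less is known about the family itself. Can any pattern of valid and invalid sets occur? If some sets are known to be valid, which others must be? Is there a list of laws about adjustment sets that could replace the diagram? Such questions matter because researchers often know which variables can cause which others without knowing the whole graph.

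The family looks irregular at first, since adding a covariate can either remove or create bias. In Figure 1, the empty set is valid, $\{c\}$ is invalid, and $\{a,c\}$ is valid again. We show that this irregularity is an effect of the coordinates. Say that a covariate *deviates* in $Z$ in either of two cases:

- it is omitted, although it is an ancestor of $X$, $Y$ or a member of $Z$;
- it is included, although it is not an ancestor of $X$, $Y$ or another member of $Z$.

Every set of covariates is the deviation set of exactly one $Z$. Shrinking the deviation set never destroys validity, even though it may change $Z$ in many places.

$$X\leftarrow a\to c\leftarrow b\to Y,\qquad c\to e,\qquad X\to Y$$

| Invalid set | Its deviations |
|---|---|
| $\{c\}$ | $\{a,b,c\}$ |
| $\{c,e\}$ | $\{a,b,e\}$ |
| $\{e\}$ | $\{a,b,c,e\}$ |

*Figure 1: A diagram with four covariates and its three invalid sets. A set is invalid exactly when its deviations contain $\{a,b,c\}$ or $\{a,b,e\}$.*

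The answer to the inverse question depends on what a covariate is (Table 1). A covariate such as socioeconomic status often stands for several nodes that are adjusted for together. If such blocks are unrestricted, every family occurs. If the nodes of each block share their ancestral relations, then a single rule is both necessary and sufficient: correcting a deviation preserves validity. If every covariate is one node, further laws hold, and we prove that they cannot be collected into finitely many axioms of monadic second-order logic.

| Covariates | Families that occur | Reference |
|---|---|---|
| Arbitrary blocks | All families | Proposition 3 |
| Coherent blocks | Exactly those closed under correction for some order; all are convex and monotone in the deviations | Theorems 1–3 |
| Single nodes | A proper subclass, with no monadic second-order definition and a hard recognition problem | Theorems 4–6 |

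*Table 1: Overview of the results.*

Several ingredients are known. For single nodes, the two halves of the correction rule underlie constraint-based causal discovery [4, 5]. Sadeghi [6] calls them ordered upward and downward stability. He uses them, with further axioms, to characterize graphical independence models when the statements for *all* pairs of variables are available. Here only the statements for one exposure–outcome pair are available. Tian, Paz and Pearl [7] showed that nested separators are joined by a chain of separators. The disjunctive cause criterion [8] and the canonical adjustment set of [2] concern the set with no deviations. Pearl and Paz [9] characterized when two sets give the same estimate.

Our structure theorems place adjustment sets among Lawrence's *lopsided* sets [10, 11]. The recoding is the outmap of a unique sink orientation of the cube [12], and the connection between such maps and lopsided sets appears in [13]. We are not aware of an earlier use of these notions for $d$-separation. Our negative result is in the spirit of Studený's theorem on conditional independence [14] and uses the method of Mayhew, Newman and Whittle for matroids [15].

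Section 2 fixes notation. Section 3 proves monotonicity and convexity, and Section 4 applies them to covariate selection. Section 5 contains the representation theorem. Section 6 treats single-node covariates.

## 2 Preliminaries

### 2.1 General background

**Separation.** All graphs are finite. We write $\mathit{An}(S)$ for the ancestors of $S$, including $S$, and $\triangle$ for symmetric difference. A walk in a DAG is *$Z$-open* if its colliders are in $Z$ and its other inner nodes are not. The set $Z$ *$d$-separates* $X$ and $Y$ if no $Z$-open walk joins them. We use two standard equivalent conditions [2, 16]:

- every $X$–$Y$ path has a non-collider in $Z$ or a collider outside $\mathit{An}(Z)$;
- every $X$–$Y$ path in the moral graph of $\mathit{An}(X\cup Y\cup Z)$ meets $Z$.

**Adjustment.** A set $Z$ is an *adjustment set*, or *valid*, if $P(y\mid \mathit{do}(x))=\sum_z P(y\mid x,z)P(z)$ in all models consistent with the DAG. A causal path from $X$ to $Y$ is *proper* if only its first node is in $X$. Let $\mathit{Dpcp}$ be the set of descendants of the nodes outside $X$ on such paths. The *proper back-door graph* is obtained by removing the first edge of every such path. By [1] and [2, Theorem 1], $Z$ is valid if and only if it avoids $\mathit{Dpcp}$ and $d$-separates $X$ and $Y$ in the proper back-door graph.

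### 2.2 Adjustment families

**Definition 1 (Diagram).** A *diagram* on a nonempty set $R$ of covariates consists of a DAG, disjoint nonempty node sets $X,Y$, and pairwise disjoint nonempty node sets $B_v$, $v\in R$, that avoid $X\cup Y\cup\mathit{Dpcp}$. The remaining nodes are latent. With $B(Z)=\bigcup_{v\in Z}B_v$, the *adjustment family* is
$$\mathcal F=\{Z\subseteq R: B(Z)\text{ is valid}\}.$$
The diagram is *scalar* if every block $B_v$ is a single node.

Excluding $\mathit{Dpcp}$ loses no families. A covariate that meets $\mathit{Dpcp}$ lies in no valid set. We can make its nodes latent and represent it by a new collider $v$ on a path $X\leftarrow\cdot\to v\leftarrow\cdot\to Y$ with latent forks.

Maximal ancestral graphs (MAGs) without selection variables give no new families either. Such a graph has no adjustment set or, by [2, Theorem 3], the same ones as its canonical DAG, in which bidirected edges are replaced by latent forks.

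**Definition 2 (Coherence).** A diagram is *coherent* if, for all $v\in R$ and $Z\subseteq R\setminus\{v\}$, the block $B_v$ is either contained in $\mathit{An}(X\cup Y\cup B(Z))$ or disjoint from it.

Every scalar diagram is coherent.

**Lemma 1 (Normal form).** *Every diagram can be replaced by one in which $X$ and $Y$ are single nodes without children. The blocks, the adjustment family, and the block nodes in each set $\mathit{An}(X\cup Y\cup B(Z))$ stay the same. In the new diagram, a set is valid if and only if it $d$-separates $X$ and $Y$.*

*Proof.* Take the proper back-door graph. Add a common child of all exposures and a common child of all outcomes, and let these be the new $X$ and $Y$. There is no causal path between them, so validity is $d$-separation. An open walk between them is an open walk from an old exposure to an old outcome, extended by one edge at each end. Thus the family is unchanged. A directed path that used a removed edge had already reached an old exposure, so the ancestor sets are as claimed. ∎

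All diagrams constructed below are in normal form. One may add the edge $X\to Y$ to any of them without changing its family.

## 3 The structure of adjustment families

### 3.1 The correction rule

**Definition 3 (Deviations).** An *order* on $R$ is a pair $(A,\prec)$, where $A\subseteq R$ and $\prec$ is a strict partial order on $R\setminus A$. For $Z\subseteq R$, put
$$D(Z)=A\cup\{v: v\prec z\text{ for some }z\in Z\},\qquad \mathrm{cl}(Z)=Z\cup D(Z),\qquad \delta(Z)=Z\triangle D(Z).$$
The members of $\delta(Z)$ are the *deviations* of $Z$. A family $\mathcal F$ is *closed* for this order if it obeys the *correction rule*
$$Z\in\mathcal F,\quad v\in\delta(Z)\quad\Longrightarrow\quad Z\triangle\{v\}\in\mathcal F .$$

A coherent diagram has a *causal order*. Here $A$ consists of the covariates with $B_v\subseteq\mathit{An}(X\cup Y)$. For distinct $u,v\notin A$, we put $u\prec v$ if $B_u\subseteq\mathit{An}(B_v)$. This relation is antisymmetric, because the topologically last node of $B_u\cup B_v$ is not an ancestor of the other block. Transitivity follows. By coherence,
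$$B_v\subseteq\mathit{An}\bigl(X\cup Y\cup B(Z\setminus\{v\})\bigr)\quad\text{if } v\in D(Z),$$
and the two sets are disjoint otherwise.

**Lemma 2.** *The adjustment family of a coherent diagram is closed for its causal order.*

*Proof.* Use the normal form and let $Z$ be valid. If $v\in D(Z)\setminus Z$, adding $B_v$ does not change the ancestor set or its moral graph, and a superset of a cut is a cut.

If $v\in Z\setminus D(Z)$, the moral graph for $Z\setminus\{v\}$ is a subgraph of the one for $Z$, and it contains no node of $B_v$. An $X$–$Y$ path in it that avoided $B(Z\setminus\{v\})$ would also avoid $B(Z)$, which is impossible. ∎

Two facts follow directly from Definition 3.

- **(F1)** If $W\subseteq\mathrm{cl}(Z)$, then $D(W)\subseteq D(Z)$, and so $\mathrm{cl}(W)\subseteq\mathrm{cl}(Z)$.
- **(F2)** The set $W\setminus D(W)$ consists of the maximal elements of $W\setminus A$. Every element of $\mathrm{cl}(W)\setminus A$ equals or lies below one of them.

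Write $Z\rightsquigarrow W$ if $W\subseteq\mathrm{cl}(Z)$ and $Z\cap\mathrm{cl}(W)\subseteq W$. By (F2),
$$Z\rightsquigarrow W\iff W\setminus D(W)\subseteq\mathrm{cl}(Z)\ \text{ and }\ Z\cap\bigl(D(W)\setminus W\bigr)=\emptyset. \tag{1}$$

**Lemma 3.** *If $\mathcal F$ is closed, $Z\in\mathcal F$ and $Z\rightsquigarrow W$, then $W\in\mathcal F$.*

*Proof.* The elements of $W\setminus Z$ lie in $D(Z)$, so we can add them one at a time by the correction rule. This gives $Z\cup W\in\mathcal F$.

The elements of $Z\setminus W$ lie outside $\mathrm{cl}(W)$. Remove them one at a time, always taking a maximal one among those left. It is not in $A$ and lies below no member of the current set, so it is a deviation. ∎

### 3.2 Hidden monotonicity

Whether $v\in D(Z)$ depends only on the members of $Z$ above $v$. Given $S\subseteq R$, we can therefore decide from the top down which covariates belong to a set with deviations $S$. Hence $\delta$ is a bijection of $2^R$.

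**Theorem 1 (Monotonicity).** *Let $\mathcal F$ be closed, for example the adjustment family of a coherent diagram. For $S\subseteq R$ and $W=\delta^{-1}(S)$, the following statements are equivalent:*

1. *$W\in\mathcal F$.*
2. *$W\triangle T\in\mathcal F$ for all $T\subseteq S$.*
3. *For every $T\subseteq S$, some $Z\in\mathcal F$ has $Z\cap S=T$.*
4. *Some $Z\in\mathcal F$ has $Z\cap S=W\cap S$.*

*In particular, if $Z\in\mathcal F$ and $\delta(Z')\subseteq\delta(Z)$, then $Z'\in\mathcal F$.*

*Proof.* (1)⇒(2). Put $W'=W\triangle T$. Then $W'\subseteq\mathrm{cl}(W)$, so $D(W')\subseteq D(W)$ by (F1). An element of $W\setminus W'$ is an included deviation of $W$. It is therefore outside $D(W)$, and hence outside $\mathrm{cl}(W')$. Thus $W\rightsquigarrow W'$, and Lemma 3 applies.

The implications (2)⇒(3)⇒(4) are immediate.

(4)⇒(1). We have $W\setminus D(W)=W\cap S\subseteq Z$, and $D(W)\setminus W=S\setminus W$ is disjoint from $Z$. So $Z\rightsquigarrow W$ by Equation (1), and Lemma 3 applies.

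The last claim holds because statement 3 passes from $S$ to its subsets. ∎

Statement 3 says that $\mathcal F$ *shatters* $S$. Thus $\mathcal F$ has exactly as many members as it has shattered sets, which is one definition of a lopsided family [11].

### 3.3 Convexity

For $Z\subseteq R$, let $O_Z\subseteq\mathbb R^R$ be the open orthant of vectors that are positive on $Z$ and negative elsewhere. The orthants met by a convex set always form a lopsided family, but not every lopsided family arises in this way [10]. Closed families do.

**Theorem 2 (Convexity).** *For every closed family $\mathcal F$ there is an open convex polyhedral cone $C$, possibly empty, such that $Z\in\mathcal F$ if and only if $C\cap O_Z\neq\emptyset$.*

*Proof.* Let $n=|R|$, and define
$$f_W(x)=2n\sum_{v\in D(W)\setminus W}x_v-\sum_{v\in W\setminus D(W)}x_v,\qquad C=\{x: f_W(x)>0\text{ for all }W\notin\mathcal F\}.$$
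Since $f_W\le0$ on $O_W$, the cone misses $O_W$ whenever $W\notin\mathcal F$.

Now let $Z\in\mathcal F$. Choose a bijection $r:R\to\{1,\dots,n\}$ that increases along $\prec$, and put $M=4n^2$. Define $x\in O_Z$ by
$$x_v=\begin{cases}1& v\in Z,\\ -1/(2n)& v\in D(Z)\setminus Z,\\ -M^{r(v)}& v\notin\mathrm{cl}(Z).\end{cases}$$
Fix $W\notin\mathcal F$. By Lemma 3, one of the two conditions in Equation (1) fails.

Suppose the first fails. Let $c$ have the largest rank in the nonempty set $\delta(W)\setminus\mathrm{cl}(Z)$. If $c\in D(W)\setminus W$, then (F2) gives an element of $W\setminus D(W)$ above $c$. That element is also outside $\mathrm{cl}(Z)$, contrary to the choice of $c$. So $c\in W\setminus D(W)$, and it contributes $M^{r(c)}$ to $f_W(x)$. Every other term is at least $-2nM^{r(c)-1}$. Hence $f_W(x)>0$.

Suppose only the second fails. Then $\delta(W)\subseteq\mathrm{cl}(Z)$ by (F1) and (F2). Some element of $Z\cap(D(W)\setminus W)$ contributes $2n$, and every other term is at least $-1$. Again $f_W(x)>0$.

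Thus $x\in C$. ∎

## 4 Consequences for covariate selection

### 4.1 One adjustment set for all subgroup analyses

Suppose that we wish to stratify by each subset $T$ of a set $S$ of possible effect modifiers. Different subsets open different paths, so one might expect to need different confounder sets. The next result shows that this is never necessary. As in [2], a set $I$ of covariates may be prescribed.

**Proposition 1.** *Consider a coherent diagram and disjoint $I,S\subseteq R$. Suppose that for every $T\subseteq S$, some valid $Z\supseteq I$ has $Z\cap S=T$. Then there is one set $U$, with $I\subseteq U\subseteq R\setminus S$, such that $U\cup T$ is valid for all $T\subseteq S$. In a scalar diagram, one can find such a set, or report that none exists, in linear time.*

*Proof.* Consider the order on $R\setminus I$ with first component $D(I)\setminus I$ and with $\prec$ restricted to $R\setminus\mathrm{cl}(I)$. In this order, the deviations of $Z$ are $\delta(Z\cup I)\setminus I$. Hence the family $\{Z\subseteq R\setminus I: Z\cup I\in\mathcal F\}$ is closed. The implication (3)⇒(2) of Theorem 1 gives $U$. The following algorithm proves the second claim. ∎

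```
function FindCommonAdj(G, X, Y, I, S, R)
    Z ← I
    for each node v in reverse topological order
        mark v if some child of v is marked or lies in X ∪ Y ∪ Z
        if v ∈ R \ I and exactly one of "v is marked", "v ∈ S" holds
            add v to Z
    if TestAdj(G, X, Y, Z) then return Z \ S else return ⊥
```

*Analysis of the algorithm.* A node is processed after all its descendants. So a covariate is marked exactly when it belongs to $D(Z)$ for the final $Z$. Consequently $\delta(Z)\setminus I=S$. Theorem 1 shows that one validity test decides the question, and TestAdj runs in linear time [2, Section 6]. If the test fails, no valid superset of $I$ has the same intersection with $S$ as $Z$. ∎

For $S=\emptyset$, the algorithm tests the canonical adjustment set of [2, Theorem 2].

### 4.2 Moving between adjustment sets

Adding a covariate $v$ to $W$ leaves the adjustment formula unchanged if $v$ is independent of $X$ given $W$, or of $Y$ given $X\cup W$ [9, 17]. These two testable conditions connect any two adjustment sets in the fewest possible steps.

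**Proposition 2.** *In a coherent diagram, any two valid sets $Z,Z'$ are joined by $|Z\triangle Z'|$ single additions and deletions through valid sets. If the diagram is scalar, then at each step between $W$ and $W\cup\{v\}$, either $W$ $d$-separates $v$ from $X$, or $X\cup W$ $d$-separates $v$ from $Y$, in the original DAG.*

*Proof.* Choose $v\in Z\triangle Z'$ with no element of $Z\triangle Z'$ above it. Then $v\in D(Z)$ if and only if $v\in D(Z')$. So $v$ is a deviation of exactly one of the two sets. Correct it there and use induction on $|Z\triangle Z'|$.

Now let the diagram be scalar, let $W$ and $W\cup\{v\}$ be valid, and let $H$ be the proper back-door graph. Suppose $H$ had $W$-open walks to $v$ from both $X$ and $Y$. Stop each at its first visit to $v$ and join them. The result is $W$-open or $(W\cup\{v\})$-open, a contradiction. So in $H$, the set $W$ separates $v$ from $X$ or from $Y$.

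In the first case, consider a $W$-open walk from $X$ to $v$ in the original DAG, started at its last visit to $X$. It is not a walk in $H$, so its first edge is a removed edge. Following it to its first collider, or to $v$, we find a member of $W\cup\{v\}$ in $\mathit{Dpcp}$. This is impossible.

In the second case, consider an $(X\cup W)$-open walk from $v$ to $Y$. It uses no edge out of $X$, so it lies in $H$. Its part from the last visit to $X\cup\{v\}$ onward is $W$-open. This is impossible, because in $H$ the set $W$ separates both $X$ and $v$ from $Y$. ∎

## 5 A representation theorem

We now show that the correction rule is the only constraint imposed by coherent diagrams.

**Theorem 3 (Representation).** *Let $(A,\prec)$ be an order on $R$ and let $\mathcal F\subseteq2^R$. There is a coherent diagram with causal order $(A,\prec)$ and adjustment family $\mathcal F$ if and only if $\mathcal F$ is closed for $(A,\prec)$.*

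*Proof.* Necessity is Lemma 2. For sufficiency, we build a DAG from two sinks $X,Y$, latent nodes, and *copies* of covariates. The block $B_v$ consists of all copies of $v$.

*Spines.* For each $W\notin\mathcal F$, we construct an $X$–$Y$ path with new inner nodes, called the spine of $W$. It starts with a chain
$$X\leftarrow t_1\leftarrow\cdots\leftarrow t_p,$$
where the $t_i$ are copies of the elements of $A\setminus W$. It continues with the following pieces, in any sequence:

- for each $c\in W\setminus D(W)$, a single copy of $c$;
- for each $u\in D(W)\setminus(W\cup A)$, a piece $c'\leftarrow u'\to c''$. Here $u'$ is a copy of $u$, and $c',c''$ are copies of some $c\in W\setminus D(W)$ with $u\prec c$, which exists by (F2).

Join the chain, the successive pieces, and $Y$ by latent forks $\leftarrow\cdot\to$. The colliders on the spine represent exactly the elements of $W\setminus D(W)$. Its non-latent inner non-colliders represent exactly the elements of $D(W)\setminus W$.

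*Ancestry.* To make all blocks nonempty, add one further copy of each covariate. Make it a parent of $X$ if the covariate is in $A$. Next, consider each copy $v'$ created so far of a covariate $v\notin A$. Attach to $v'$ a private copy of the set $\{w: v\prec w\}$, with an edge from $v'$ to each new node and with edges among the new nodes according to $\prec$.

Every copy of an element of $A$ is an ancestor of $X$. The proper descendants of a copy of $v\notin A$ are copies of elements above $v$, and every element above $v$ is represented among them. Thus the diagram is coherent and has causal order $(A,\prec)$.

*Validity.* The only $X$–$Y$ paths are the spines. A collider that is a copy of $c$ is an ancestor of $B(Z)$ exactly when $c\in\mathrm{cl}(Z)$. By Equation (1), the spine of $W$ is therefore unblocked by $B(Z)$ exactly when $Z\rightsquigarrow W$. If $Z\in\mathcal F$, all spines are blocked, by Lemma 3. If $Z\notin\mathcal F$, its own spine is unblocked. ∎

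The construction also determines what can be inferred from the causal order together with judgments about particular sets.

**Corollary 1.** *Fix an order on $R$. Some coherent diagram with this causal order makes $Z_1,\dots,Z_k$ valid and $W_1,\dots,W_l$ invalid if and only if no pair satisfies $Z_i\rightsquigarrow W_j$. In particular, among these diagrams, validity of $Z_1,\dots,Z_k$ forces validity of $W$ exactly when $Z_i\rightsquigarrow W$ for some $i$.*

*Proof.* Necessity follows from Lemmas 2 and 3. For sufficiency, use the construction above with spines for $W_1,\dots,W_l$ only. ∎

Some condition on the blocks is needed for any of this structure.

**Proposition 3.** *If coherence is not required, every $\mathcal F\subseteq2^R$ is an adjustment family.*

*Proof.* For each $W\notin\mathcal F$, build a spine whose initial chain consists of copies of $R\setminus W$ and whose pieces are single copies of the elements of $W$. Attach no descendants. This spine is unblocked by $B(Z)$ exactly when $Z=W$. Isolated copies make all blocks nonempty. ∎

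## 6 The hardness of the scalar case

Scalar diagrams obey further laws, because one node cannot play independent roles on different paths. We show that these laws are intractable in three senses. All three results use the same two reductions.

### 6.1 Reduction to undirected graphs

Let $\Gamma$ be an undirected graph on $Q\cup\{s,t\}$. A set $U\subseteq Q$ *links* if there is an $s$–$t$ path with all inner vertices in $U$. The collection of all such sets is a *linking family*.

**Lemma 4.** *Let $\mathcal U\subseteq 2^Q$ be closed under supersets, with $\emptyset\notin\mathcal U$. Let $I$ be a set of $\binom{|Q|+2}{2}$ new elements. The following statements are equivalent:*

1. *$\mathcal U$ is a linking family.*
2. *$2^Q\setminus\mathcal U$ is the adjustment family of a scalar diagram.*
3. *Some scalar diagram on $Q\cup I$ has as its minimal adjustment sets exactly the sets $I\cup(Q\setminus N)$, where $N$ is a maximal non-member of $\mathcal U$.*

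*In statement 2, the covariates can all be chosen to be sinks.*

*Proof.* (1)⇒(2). Put $X=s$ and $Y=t$, and replace each edge by a latent fork. A path is unblocked by $Z$ exactly when all its covariates are in $Z$.

(2)⇒(1). Use the normal form, with $s=X$ and $t=Y$. Join two vertices of $Q\cup\{X,Y\}$ in $\Gamma$ if they have a common ancestor. If $Z$ is invalid, split a $Z$-open walk at its colliders. The ends of each segment have a common ancestor, so $Z$ links.

Conversely, suppose $Z$ links. Take an induced path $X=z_0,z_1,\dots,z_{k+1}=Y$ of $\Gamma$ whose set $Z_0$ of inner vertices lies in $Z$. No inner vertex $z_i$ is an ancestor of another $z_j$. Otherwise $z_j$ would be adjacent to $z_i$, hence one of its two neighbors on the path, and it would also share an ancestor with the other neighbor. That would give a chord.

Join consecutive vertices by collider-free paths of the DAG. By the preceding observation, these paths have no inner node in $Z_0$, and they have an arrowhead at each end in $Z_0$. Their concatenation is $Z_0$-open. Hence $Z_0\in\mathcal U$, and so $Z\in\mathcal U$.

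(1)⇒(3). Make $s,t$ latent, and add $s\to X$ and $t\to Y$. For each edge $uv$ of $\Gamma$, choose a distinct $c\in I$ and add $u\to c\leftarrow v$. For every $c\in I$, add $X\leftarrow c\to Y$. Every valid set contains $I$. When $I\subseteq Z$, the unblocked paths correspond to the $s$–$t$ paths of $\Gamma$ that avoid $Z$. Thus $Z$ is valid exactly when $I\subseteq Z$ and $Q\setminus Z\notin\mathcal U$.

(3)⇒(1). Use the normal form. Since $Z\rightsquigarrow Z\cap A$, every minimal adjustment set lies in $\mathit{An}(X\cup Y)$. Define $\Gamma_0$ on $Q\cup I\cup\{X,Y\}$ by joining two vertices if the moral graph of $\mathit{An}(X\cup Y)$ has a path between them with only latent inner nodes. By the moral graph criterion, a covariate set cuts $X$ from $Y$ in $\Gamma_0$ exactly when it contains a minimal adjustment set.

Hence $U\subseteq Q$ fails to link in $\Gamma_0-I$ exactly when $U$ lies in a maximal non-member of $\mathcal U$. ∎

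The next construction turns local requirements on an unknown graph into one family. Let $K$ be a finite set. A *constraint* is a nonempty subset of $K$. A graph $H$ on $K$ *supports* a collection of constraints if each of them induces a path in $H$.

Suppose the constraints are divided into $m\ge2$ classes, each consisting of pairwise disjoint sets. Put
$$Q=K\cup\{a_1,b_1,\dots,a_m,b_m\},$$
and call the new elements *selectors*. Let $\mathcal U$ consist of the sets $U\subseteq Q$ that satisfy one of the following conditions:

- **(U1)** $U$ contains $a_i$ and $b_j$ for some $i\ne j$.
- **(U2)** For some $i$, $U$ contains $a_i$ and $b_i$, together with either a whole constraint of class $i$ or an element of $K$ outside all constraints of class $i$.

This family is closed under supersets and does not contain $\emptyset$.

**Lemma 5.** *If $\mathcal U$ is a linking family, then the constraints have a supporting graph. Conversely, if they have a supporting graph with no edge between different constraints of the same class, then $\mathcal U$ is a linking family.*

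*Proof.* Let $\Gamma$ have linking family $\mathcal U$. A minimal member of $\mathcal U$ is the interior of an induced $s$–$t$ path. The sets $\{a_i,b_j\}$ with $i\neq j$ are minimal, so every selector is adjacent to $s$ or $t$.

For a constraint $T$ of class $i$, the set $T\cup\{a_i,b_i\}$ is also minimal. On its induced path, only the first and last inner vertices are adjacent to $s$ or $t$. These must be $a_i$ and $b_i$, so $T$ induces a path. Thus the subgraph of $\Gamma$ induced by $K$ is a supporting graph.

Conversely, extend the given graph $H$ as follows.

- Join $s$ to every $a_i$, and $t$ to every $b_i$.
- Join $a_i$ to $b_j$ whenever $i\ne j$.
- Join both $a_i$ and $b_i$ to every element of $K$ outside the constraints of class $i$.
- For each constraint of class $i$, join $a_i$ to the first vertex of its path and $b_i$ to the last.

A set containing no $a_i$, or no $b_i$, does not link. A set satisfying (U1) links. In every remaining set $U$, the selectors are exactly $a_i,b_i$ for one $i$.

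If $U$ has an element of $K$ outside the constraints of class $i$, then it links. Otherwise, a path from $a_i$ to $b_i$ within $U$ stays in one constraint and must traverse all of it. So $U$ links exactly when (U2) holds. ∎

When each class has just one constraint, the extra condition in Lemma 5 is vacuous.

### 6.2 No axiomatization

By an *axiom* we mean a sentence of monadic second-order logic. It is built from the atomic formulas $\mathrm{Valid}(Z)$ and $Z\subseteq Z'$ using Boolean connectives and quantifiers over sets of covariates. Single covariates, unions and differences are definable in this language, and finitely many axioms can be combined into one.

We may also allow predicates stating that a covariate is an ancestor of another covariate, of $X$, or of $Y$. The correction rule is then an axiom.

**Theorem 4.** *No axiom characterizes the adjustment families of scalar diagrams. Nor does any axiom with ancestry predicates characterize these families together with their ancestral relations.*

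*Proof.* For $\ell,r\ge2$, take disjoint sets $L_1,L_2$ of sizes $\ell,r$ and two further elements $o_1,o_2$. These form $K$. Use the following constraints, each in its own class:

- $\{o_j,u\}$ and $\{o_j,u,u'\}$, for $j=1,2$ and distinct $u,u'\in L_j$;
- $L_1\cup L_2$, whose selectors we call $a_0,b_0$.

The constraints of the first kind make each $L_j$ an independent set. The last one then requires a path that alternates between $L_1$ and $L_2$. So a supporting graph exists exactly when $|\ell-r|\le1$.

Put $\mathcal F_{\ell,r}=2^Q\setminus\mathcal U$. By Lemmas 4 and 5, $\mathcal F_{\ell,\ell}$ comes from a scalar diagram whose covariates are sinks. If $|\ell-r|\ge2$, no scalar diagram has the family $\mathcal F_{\ell,r}$. We interpret all ancestry predicates as false on these families, so we may ignore them.

Split $Q$ into two parts. The part $Q_j$ contains $L_j$, $o_j$, and the selectors of the constraints that contain $o_j$. Put $a_0,b_0$ in $Q_1$. For $U\subseteq Q_j$, let $\tau_j(U)\in\{0,1\}^9$ record whether $U$ contains:

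1. some $a_i$;
2. some $b_i$;
3. some $a_i,b_{i'}$ with $i\neq i'$;
4. some $a_i,b_i$ with $i\ne0$;
5. some $a_i,b_i$ with $i\neq0$, together with the constraint of class $i$ or an element of $K$ outside it;
6. an element of $K$;
7. both $a_0$ and $b_0$;
8. $o_j$;
9. all of $L_j$.

A subset of $Q$ satisfies (U1) exactly when bit 3 holds in some part, or bits 1 and 2 hold in different parts. It satisfies (U2) for some $i\ne0$ exactly when bit 5 holds in some part, or bits 4 and 6 hold in different parts. It satisfies (U2) for $i=0$ exactly when bit 7 holds in $Q_1$ and either bit 8 holds in some part or bit 9 holds in both.

Thus validity is a fixed function of $\tau_1$ and $\tau_2$. Moreover, $(Q_1,\tau_1)$ depends only on $\ell$, and $(Q_2,\tau_2)$ only on $r$.

Define the *0-type* of a tuple of subsets of a part to record their $\tau$-values and the inclusions among them. Its *$(q+1)$-type* records its 0-type and the set of $q$-types obtained by appending one more subset. For fixed $q$ and tuple length there are finitely many types.

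The truth of a formula of quantifier depth at most $q$ depends only on the $q$-types of its arguments in the two parts. For atomic formulas, this follows from the description of validity above and the fact that inclusion can be checked in each part. For the induction step, choosing a subset of $Q$ amounts to choosing a subset of each part independently.

Now take an axiom of depth $q$. There are distinct even numbers $\ell,\ell'$ for which the empty tuple has the same $q$-type in the first part. The axiom has the same truth value on $\mathcal F_{\ell,\ell}$ and $\mathcal F_{\ell',\ell}$, but only the first of these comes from a scalar diagram. ∎

### 6.3 The complexity of recognition

The minimal adjustment sets of a scalar diagram can be listed with polynomial delay [2, Section 6]. Reversing this computation is hard.

**Theorem 5.** *Given a set $R$ and a list of its subsets, it is NP-complete to decide whether some scalar diagram on $R$ has exactly these minimal adjustment sets.*

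*Proof.* For membership in NP, take the normal form, marginalize it to a MAG on $R\cup\{X,Y\}$, and pass to the canonical DAG. This preserves separation and ancestry among these nodes [18] and gives a certificate with $O(|R|^2)$ nodes. To verify it, list its minimal adjustment sets, stopping if their number exceeds the length of the input list.

For hardness we use positive 1-in-3-SAT [19]. Each clause has three distinct unnegated variables, and exactly one of them must be true. Note that a constraint of size two requires an edge. A constraint of size three requires exactly one of its pairs to be a non-edge.

For each variable $x$, create two vertices $p_x,q_x$. We read $x$ as true when they are nonadjacent. For each clause, create three vertices, make them a constraint, and assign their three pairs to the three variables of the clause. If the pair $p,q$ is assigned to $x$, add the constraints
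$$\{q_x,q\},\qquad \{p_x,p\},\qquad \{p_x,q_x,q\},\qquad \{p_x,p,q\}.$$
The first two pairs must be edges. The two triples then say that both $p_xq_x$ and $pq$ have the opposite status to $p_xq$. So $pq$ is an edge exactly when $p_xq_x$ is. The three auxiliary pairs belong to this occurrence of $x$ only. Hence a supporting graph exists if and only if the formula is satisfiable.

Put each constraint $T_i$ in its own class. The maximal non-members of $\mathcal U$ are
$$K\cup\{a_1,\dots,a_m\},\qquad K\cup\{b_1,\dots,b_m\},\qquad \{a_i,b_i\}\cup(T_i\setminus\{v\})\quad(v\in T_i).$$
The list in statement 3 of Lemma 4 can therefore be written in polynomial time. Lemmas 4 and 5 complete the reduction. ∎

For coherent blocks the same problem is trivial. Taking $A=R$ in Theorem 3 shows that every antichain is a list of minimal adjustment sets.

One might hope that scalar recognition becomes easy when the validity of all $2^n$ subsets of $n$ covariates is supplied. Trying all MAGs on $n+2$ nodes takes time $2^{O(n^2)}$. Under the exponential time hypothesis (ETH), this cannot be improved to a polynomial in the input size.

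**Theorem 6.** *Unless ETH fails, no algorithm decides in time $2^{o(n^{3/2})}$ whether a family on $n$ covariates, given by its table of $2^n$ bits, is the adjustment family of a scalar diagram.*

*Proof.* We use a standard consequence of the sparsification lemma [20] and the local reduction from 3-SAT [19]. Under ETH, positive 1-in-3-SAT with $N$ variables, each occurring in a bounded number of clauses, has no $2^{o(N)}$-time algorithm.

Apply the construction of Theorem 5 to such an instance. It has $k=\Theta(N)$ vertices, each in a bounded number of constraints. Call a pair *used* if it lies in a constraint. The used pairs form a graph of bounded maximum degree $\Delta$. Only these pairs matter for support, so all other pairs may be taken to be non-edges. We compress the instance by grouping vertices, in the spirit of [21].

Let $h=\lceil k^{2/3}\rceil$ and $\kappa=\lceil2k/h\rceil$. Color the vertices greedily with $h$ colors. For the next vertex $v$, avoid:

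- the at most $h/2$ colors already given to $\kappa$ vertices;
- the at most $\Delta+\Delta^2$ colors of vertices within distance two of $v$;
- for each colored neighbor $w$, every color already paired with the color of $w$ on a used pair.

The last condition excludes at most $\kappa\Delta^2$ colors in total. Since $\kappa=O(k^{1/3})$, a color is always available when $k$ is large.

Distinct used pairs now receive distinct pairs of different colors. Identifying vertices of equal color therefore preserves the sizes of the constraints and induces a bijection on the used pairs. It does not change whether a supporting graph exists.

After this identification, each vertex lies in $O(\kappa)$ constraints and $O(\kappa)$ used pairs. Say that two constraints *conflict* if they intersect or a used pair joins them. Each constraint conflicts with $O(\kappa^2)$ others. So the constraints can be divided greedily into $m=O(k^{2/3})$ classes without conflicts.

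A supporting graph consisting of used pairs has no edge between different constraints of one class. By Lemmas 4 and 5, $2^Q\setminus\mathcal U$ is the family of a scalar diagram exactly when the formula is satisfiable. It has $n\le h+2m=O(N^{2/3})$ covariates, and its table can be written in time $2^{O(N^{2/3})}$. An algorithm with running time $2^{o(n^{3/2})}$ would thus decide satisfiability in time $2^{o(N)}$. ∎

## 7 Discussion

For scalar covariates and coherent blocks, ancestry accounts for all of the non-monotonicity of adjustment. The ancestral relations fix a recoding in which validity is monotone, whatever the remaining edges and latent variables are. This is why one test decides whether all subgroup analyses over a set of covariates can be carried out, and why two valid sets are always joined by a shortest sequence of valid changes.

Whether a list of laws can replace the diagram depends on the level of description. For coherent blocks, one rule suffices. Treating each covariate as a single node adds constraints that no finite system of monadic second-order axioms captures, even when ancestry is known.

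The results concern validity in all models consistent with an acyclic graph. They do not describe accidental validity in a particular distribution. The diagrams in Theorem 3 may also be exponentially large in the number of covariates. Two questions remain open. One is the complexity of finding an order for which a given family is closed. The other is to close the gap between the exponents $n^{3/2}$ and $n^2$ for scalar recognition.
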